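# On the Limits of Unsupervised Translation between Random Knowledge Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study translation without parallel data in the random knowledge graph model of Goldwasser, Gruber, Kalai and Paradise. The question is: "How much text, and how much agreement between two languages, does translation require?" Only an upper bound on the error was known. We determine the limiting optimal error for all non-critical parameters with average degree at least one and density bounded away from one. It either jumps from one to zero at an explicit threshold or is given by a load balancing problem on a sparse random graph.

When the source vocabulary is at most a fixed fraction of the target vocabulary and the agreement is bounded away from one, we also find the exponent of the number of mistranslated concepts. This gives the threshold for learning the entire dictionary. The main tool is a non-asymptotic inequality showing that the concepts on which a posterior sample is correct nearly maximize an explicit set function.

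## 1. Introduction

Translation systems are usually trained on pairs of sentences with the same meaning. For many human languages such pairs are scarce, and for animal communication there are none. Unsupervised methods instead align the statistical structure of one language with that of another, and they can work well in practice [13].

Goldwasser et al. [10] proposed a theory of this phenomenon. In their knowledge graph model, a language is a random graph on concepts, a sentence is an edge, and the source graph is a noisy copy of an unknown part of the target graph. They bounded the error of a likelihood-based translator by the sum of a sampling term and a term that does not decrease with more data.

A practitioner planning to collect a corpus also needs to know when translation is impossible, and whether the two terms reflect real obstacles. To our knowledge, no converse was known for this model.

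**Contributions.** Let the source and target have $r$ and $n$ concepts. Let $I$ be the mutual information between the appearance of a sentence in the corpus and the presence of its translation in the target graph. Our results are the following.

- We prove a variational principle for posterior samples that holds at every size, density and noise level (Theorem 1).
- If no single sentence carries $\Omega(\log n)$ nats of evidence, the optimal error drops from $1-o(1)$ to $o(1)$ at $rI=\log n$ (Theorem 2). In particular, neither term of the earlier bound is tight.
- In the remaining sparse regime, we give a formula for the limiting optimal error (Theorem 4).
- Above the threshold, under the two extra conditions in the abstract, the optimal number of mistranslated concepts is $re^{-(1+o(1))E}$ for an explicit $E$. The whole dictionary becomes learnable at $E=\log r$ (Theorems 5 and 6).

Section 2 defines the model and Section 3 reviews earlier work. Section 4 reduces the corpus to a subsampled graph. Section 5 proves the variational principle and the threshold. Section 6 treats sparse graphs, Section 7 treats dictionary recovery, and Section 8 lists what remains open.

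## 2. The Knowledge Graph Model

Let $X$ and $Y$ be the source and target concepts, with $|X|=r\le n=|Y|$. Graphs are directed, may have loops, and are identified with their indicator vectors. A translator is an injection $\theta:X\to Y$. It acts on pairs by $\theta(u,v)=(\theta u,\theta v)$.

The model of [10] has a density $p\in(0,1)$ and an agreement $\alpha\in(0,1]$.

1. The target graph $B\subseteq Y^2$ contains each pair independently with probability $p$.
2. The true translator $\theta_*$ is uniformly random.
3. Independently for each $e\in X^2$, the source entry $T_e$ equals $B_{\theta_*e}$ with probability $\alpha$. Otherwise it is a fresh Bernoulli$(p)$ variable.

The learner sees $B$ and a corpus of $m$ independent uniform edges of $T$, and outputs $\hat\theta$. Its error $\mathrm{err}(\hat\theta)$ is the fraction of edges $e\in T$ with $\hat\theta e\ne\theta_*e$. We write $\mathrm{dist}(\hat\theta,\theta_*)$ for the number of mistranslated concepts and $d=rp$ for the average degree.

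For $p$ bounded away from one, Theorem 3.2 of [10] gives a learner that, with probability $0.99$, has

$$\mathrm{err}(\hat\theta)=O\left(\frac{\log n}{\alpha^2d}+\frac1\alpha\sqrt{\frac{r\log n}{m}}\right).\tag{1}$$

**Remarks.** All parameters may vary. We assume throughout that $r,m\to\infty$, $d\ge1$, and $p\le1-c$ for a constant $c>0$. As in [10], computation is unrestricted. Unlike the learner behind (1), ours may use $p$ and $\alpha$. Our converses hold even with this knowledge.

## 3. Related Work

### 3.1 Graph Alignment

Cullina and Kiyavash [3] analyzed exact alignment of correlated random graphs through the orbits of a permutation on vertex pairs. That paper and Cullina et al. [5] derived converses by observing that automorphisms of the intersection graph do not lower the posterior. We use this observation in Theorem 5. One of our estimators is a weighted form of the $k$-core alignment of [4].

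For two undirected graphs with equal size and density, Wu, Xu and Yu [17] proved an all-or-nothing transition in the dense case. Ding and Du [7] found the partial recovery threshold in the sparse case. Du [8] expressed the recoverable fraction through balanced loads. He motivated it by a variational heuristic for the posterior, and then proved the upper and lower bounds by separate arguments. Theorem 1 proves a version of that heuristic for directed graphs of unequal sizes and arbitrary densities.

Huang, Song and Yang [12] studied graphs that are correlated on an unknown subset. Shiu, Cheng and Wang [15] studied exact alignment of a noiseless induced subgraph, and listed subsampling and partial recovery as further directions.

### 3.2 Planted Structures and Error Exponents

Lee et al. [14] gave a variational formula for recovering the edges of a planted subgraph. Lemma 3 below is an instance of the planting argument [1]. The exponent in Case A of Section 7 is Gallager's random coding exponent, which he showed to be tight for the average code on a fixed channel [9]. Dai et al. [6] obtained related error counts for Gaussian databases.

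## 4. System Model

### 4.1 Preliminaries

Logarithms are natural, "whp" means with probability $1-o(1)$, and $C$ denotes constants. Put

$$s=1-e^{-m/(r^2p)},\qquad p_1=p+\alpha(1-p),\qquad \pi=psp_1.$$

Let $P$ be the law on $\{0,1\}^2$ with marginals $P_A(1)=ps$ and $P_B(1)=p$, and with $P(1,1)=\pi$. Let $P_0=P_A\times P_B$, $\ell=P/P_0$ and $w=\log\ell$. Explicitly,

$$\ell(1,1)=\frac{p_1}{p},\quad \ell(1,0)=1-\alpha,\quad \ell(0,1)=1-\frac{s\alpha(1-p)}{1-ps},\quad \ell(0,0)=1+\frac{ps\alpha}{1-ps}.\tag{2}$$

Our results are stated in terms of

$$I=\mathbb E_Pw,\qquad W=\log(p_1/p),\qquad \kappa=2r\pi,\qquad \Lambda=rI+\log n.$$

Here $W\le\log r$ is the evidence carried by one observed sentence whose translation lies in $B$. The expected number of such sentences per concept is about $\kappa$. Note that $I=\mathbb E_{P_0}\varphi(\ell-1)$, where $\varphi(x)=(1+x)\log(1+x)-x$.

Let $w'$ equal $w$, except that $w'(1,1)=0$. Then

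$$\mathbb E_Pe^{\pm w'}\le1+C\pi.\tag{3}$$

For the plus sign, (2) gives $e^{w'}\le\ell(0,0)\le1+\pi/c$. For the minus sign, the expectation is at most $\pi+\sum P_0=1+\pi$. By Jensen's inequality, (3) implies

$$rI=\kappa W/2+O(\kappa).\tag{4}$$

We also use the following fact.

$$\text{Whp, every set of }o(r)\text{ concepts meets }o(|T|)\text{ edges of }T.\tag{5}$$

Indeed, a fixed set of $\delta r$ concepts meets $\eta r^2p$ edges with probability at most $(2e\delta/\eta)^{\eta r^2p}$. Since $rp\ge1$, this is below $4^{-r}$ when $\delta$ is small in terms of $\eta$. There are at most $2^r$ sets.

### 4.2 The Subsampled Model

In the *subsampled model* with rate $s$, the corpus is replaced by a graph $A$ that keeps each edge of $T$ independently with probability $s$. Given $\theta_*$, the pairs $(A_e,B_{\theta_*e})$ are then independent with law $P$. The *intersection graph* consists of the pairs $e$ at which both entries are one.

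Call any event determined by $(\hat\theta,\theta_*,T)$ a goal.

**Lemma 1.** *Fix $\delta\in(0,1)$. Let $s_-=(1-\delta)s$ and $s_+=1-e^{-(1+\delta)m/(r^2p)}\le(1+\delta)s$.*

*(i) A goal met with probability $z$ from the corpus can be met with probability at least $z-o(1)$ at rate $s_+$.*

*(ii) A goal met whp at rate $s_-$ can be met whp from the corpus.*

*Proof.* (i) A corpus whose length is Poisson with mean $(1+\delta)m|T|/(r^2p)$ has at least $m$ sentences whp. The multiplicities of its sentences are independent Poisson variables, so its support is a subsample of rate $s_+$. Given the support, the learner can simulate the multiplicities and the order.

(ii) Note that $r^2ps\to\infty$. Given $T$, the number of distinct sentences in the corpus has variance at most its mean. It is therefore $(1+o(1))r^2ps$ whp.

The learner draws an independent $J\sim\mathrm{Bin}(r^2,ps_-)$ and lets $A$ be the first $J$ distinct sentences. Whp there are enough of them. Up to $o(1)$ in total variation, this experiment differs from the subsampled model only in the joint law of $(|T|,|A|)$. Its likelihood ratio against the subsampled model at $(k,j)$ is

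$$\mathbb P[\mathrm{Bin}(r^2,ps_-)=j]\,\big/\,\mathbb P[\mathrm{Bin}(k,s_-)=j].$$

By the local limit theorem, this is bounded in terms of $K$ and $\delta$ when $|k-r^2p|\le K\sqrt{r^2p}$ and $|j-r^2ps_-|\le K\sqrt{r^2ps_-}$. That window has probability at least $1-2/K^2$. Let $K\to\infty$. ∎

By (2), replacing $s$ with $s_\pm$ multiplies $P_A$, $\ell-1$ and $\kappa$ by $1+O(\delta)$. It therefore multiplies $I=\mathbb E_{P_0}\varphi(\ell-1)$ by a factor that tends to one uniformly as $\delta\to0$. So we prove our theorems in the subsampled model and transfer them by Lemma 1.

### 4.3 Learner Model

For $U\subseteq X$ define

$$w_\theta(U)=\sum_{e\in U^2}w(A_e,B_{\theta e}),\qquad F_\theta(U)=w_\theta(U)-|U|\log n,\qquad \Phi(\theta)=\max_UF_\theta(U).$$

We abbreviate $w_{\theta_*}$ and $F_{\theta_*}$ to $w_*$ and $F_*$. The posterior of $\theta_*$ is proportional to $L(\theta)=e^{w_\theta(X)}$. Let $Z$ be the average of $L$ over all $(n)_r=n!/(n-r)!$ translators.

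Let $\theta'$ be a sample from the posterior, so that $(\theta',A,B)$ and $(\theta_*,A,B)$ have the same law. Let $U'$ be the set on which $\theta'$ agrees with $\theta_*$, and let $\hat U$ be the same set for an arbitrary learner.

**Lemma 2.** *For any set $S\subseteq X$ determined by $(\theta_*,A,B)$,*

$$\big(\mathbb E|\hat U\cap S|/r\big)^2\le\mathbb E|U'\cap S|/r.$$

*Proof.* Condition on $(A,B,\hat\theta)$, and let $z_u$ be the probability that $u\in\hat U\cap S$. Independently of that event, $\theta'u=\hat\theta u$ with probability at least $z_u$. Hence $u\in U'\cap S$ with probability at least $z_u^2$. Apply Jensen's inequality. ∎

## 5. Conditions for Translatability

We show that $U'$ nearly maximizes $F_*$. The proof rests on two lemmas. The first counts the weight of translators that are correct on a given set and arbitrary elsewhere.

**Lemma 3.** *For $t>0$, with probability at least $1-e^{-t}$ we have $\log Z\ge\Phi(\theta_*)-r\log2-t$.*

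*Proof.* Fix $U$. Let $Z_U$ be the average of $\prod_{e\in X^2\setminus U^2}\ell(A_e,B_{\theta e})$ over translators that agree with $\theta_*$ on $U$. These form at least an $n^{-|U|}$ fraction of all translators, so $Z\ge e^{F_*(U)}Z_U$.

Given $\theta_*|_U$, the variable $Z_U$ is the likelihood ratio of the data against the law in which only pairs in $U^2$ are correlated. Hence $\mathbb P[Z_U<z]\le z$. Take $z=2^{-r}e^{-t}$ and sum over $U$. ∎

For the second lemma, condition on $\theta_*$ and use it to identify $X$ with a subset of $Y$. An injection $\theta:H\to Y$ with $H\subseteq X$ then splits into paths and cycles.

Put $x_v=1/j$ if $v$ lies on a cycle of length $j$, and $x_v=0$ if it lies on no cycle. Put

$$x_{(u,v)}=\min(x_u,x_v),\qquad k(\theta)=\sum_{v\in H}(1-x_v).$$

Thus $k(\theta)$ is $|H|$ minus the number of cycles. Correct concepts have $x_v=1$, and all others have $x_v\le1/2$.

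**Lemma 4.** *At most $\binom rkn^k$ injections on $H$ have $k(\theta)=k$. With the convention $0^0=1$, every injection on $H$ satisfies*

$$\mathbb E\prod_{e\in H^2}\ell(A_e,B_{\theta e})^{1-x_e}\le1.$$

*Proof.* Assign images one concept at a time. At each step at most one choice closes a cycle, and exactly $k$ steps do not close one. This gives the count.

The map $e\mapsto\theta e$ also splits into paths and cycles, and different components involve independent variables. So it suffices to treat one component.

On a path $e_1\to\dots\to e_{j+1}$, all exponents equal one. The entry $B_{e_1}$ does not appear, and $\sum_aP_A(a)\ell(a,b)=1$. Integrating out $A_{e_1},A_{e_2},\dots$ in turn shows that the product has mean one.

On a cycle of length $j$ with factors $\ell_1,\dots,\ell_j$, deleting any one factor leaves a path. Hölder's inequality gives

$$\mathbb E\prod_i\ell_i^{1-1/j}=\mathbb E\prod_{i}\Big(\prod_{i'\ne i}\ell_{i'}\Big)^{1/j}\le1.$$

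For $e=(u,v)$ on this cycle, $j$ is the least common multiple of the cycle lengths of $u$ and $v$. Hence $x_e$ is constant along the cycle and is at least $1/j$. By Jensen's inequality, lowering the common exponent from $1-1/j$ to $1-x_e$ keeps the mean at most one. ∎

**Theorem 1 (Variational Principle).** *In the subsampled model, for all parameters and all $t>0$,*

$$\mathbb P\Big[F_*(U')\ge\max_UF_*(U)-5r-4t\Big]\ge1-3e^{-t}.$$

*Proof.* For $\theta$ with $L(\theta)>0$, define

$$G(\theta)=\sum_ex_e\,w(A_e,B_{\theta e})-\sum_vx_v\log n=\int_0^1F_\theta(\{v:x_v>z\})\,dz.$$

For $1/2\le z<1$, the set in the integral is the set of correct concepts. Therefore

$$G(\theta')\le\tfrac12F_*(U')+\tfrac12\Phi(\theta').\tag{6}$$

The posterior probability of $\theta$ is $L(\theta)/((n)_rZ)$. By Lemma 4 and $(n)_r\ge(n/e)^r$,

$$\mathbb E\big[Ze^{-G(\theta')}\big]\le\frac1{(n)_r}\sum_\theta n^{r-k(\theta)}\,\mathbb E\prod_e\ell(A_e,B_{\theta e})^{1-x_e}\le\frac{(2n)^r}{(n)_r}\le(2e)^r.$$

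So $G(\theta')\ge\log Z-r\log(2e)-t$ with probability at least $1-e^{-t}$.

Let $M=\max\{\Phi(\theta_*),\Phi(\theta')\}$. Lemma 3 applies to both $\theta_*$ and $\theta'$, so $\log Z\ge M-r\log2-t$ with probability at least $1-2e^{-t}$. Combining these bounds with (6) gives

$$\tfrac12F_*(U')+\tfrac12M\ge M-r\log(4e)-2t.$$

Since $2\log(4e)<5$, the theorem follows. ∎

It remains to understand $F_*$, which involves only sums of independent variables.

**Lemma 5.** *If $W=o(\Lambda)$, then whp $\max_U\big|w_*(U)-|U|^2I\big|=o(r\Lambda)$.*

*Proof.* By (2), $\ell\le\max(e^W,1/c)$. On this range,

$$\max(\ell,\sqrt\ell)\log^2\ell\le C(1+W)\varphi(\ell-1).$$

Together with $e^z\le1+z+\frac12z^2\max(1,e^z)$, this gives

$$\mathbb E_Pe^{\eta w}\le1+\eta I+C\eta^2(1+W)I\qquad\text{for }|\eta|\le\frac1{2+2W}.$$

Fix $\zeta\in(0,1)$ and take $\pm\eta$ to be a small constant times $\zeta/(1+W)$. By the Chernoff bound, a given $U$ deviates by $\zeta r\Lambda$ with probability $\exp(-\Omega(\zeta^2r\Lambda/(1+W)))=o(2^{-r})$. ∎

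**Theorem 2 (Translation Threshold).** *Suppose $W=o(\Lambda)$, and fix $\varepsilon>0$.*

*(i) If $rI\ge(1+\varepsilon)\log n$, some learner has $\mathrm{dist}(\hat\theta,\theta_*)=o(r)$ and $\mathrm{err}(\hat\theta)=o(1)$ whp.*

*(ii) If $rI\le(1-\varepsilon)\log n$, every learner has $\mathrm{dist}(\hat\theta,\theta_*)=r-o(r)$ and $\mathrm{err}(\hat\theta)=1-o(1)$ whp.*

*Proof.* Theorem 1 with $t=r$ shows that whp $U'$ maximizes $F_*$ up to $9r=o(r\Lambda)$. In case (i), Lemma 5 gives, uniformly in $U$,

$$F_*(X)-F_*(U)\ge(r-|U|)(rI-\log n)-o(r\Lambda).\tag{7}$$

Hence $|U'|=r-o(r)$, and the learner outputs $\theta'$.

In case (ii), Lemma 5 gives $F_*(\emptyset)-F_*(U)\ge\varepsilon|U|\log n-o(r\log n)$. Hence $|U'|=o(r)$, and Lemma 2 with $S=X$ extends this to every learner. The statements about $\mathrm{err}$ follow from (5). ∎

The hypothesis holds whenever $\alpha/p\le n^{o(1)}$. Writing $\mathrm{kl}$ for the binary relative entropy and expanding $I$, the threshold takes the following asymptotic forms.

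| Regime | Threshold |
|---|---|
| $m=o(r^2p)$ | $m=r\log n/\mathrm{kl}(p_1,p)$ |
| $m\gg r^2p$ and $\alpha=o(p)$ | $\alpha^2r=2\log n$ |
| $m\gg r^2p$ and $\alpha/p\to\infty$ | $\alpha d\log(\alpha/p)=\log n$ |

By comparison, (1) vanishes only if $m\gg r\log n/\alpha^2$ and $\alpha^2d\gg\log n$. For $\alpha=o(p)$, both requirements are too large by more than a factor of $1/p$. Moreover, in the second row the threshold does not depend on the degree at all.

## 6. Sparse Knowledge Graphs

Suppose $W=o(\Lambda)$ fails. By (4), along a subsequence $W/\log n$ tends to some $\gamma\in(0,1]$ and $\kappa$ has a finite limit. This section treats that case.

An *allocation* on an undirected graph splits a unit of mass on each edge between its two endpoints. The *load* $\partial(v)$ is the total mass at $v$. The allocation is *balanced* if no edge gives mass to an endpoint whose load is strictly larger than that of its other endpoint.

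**Theorem 3** ([11], [2])**.** *Every finite graph has a balanced allocation, and all balanced allocations give the same loads. For an Erdős–Rényi graph whose mean degree tends to $\lambda<\infty$, the empirical distribution of the loads converges weakly in probability to a law $\mu_\lambda$ that depends only on $\lambda$.*

This holds for every sequence of mean degrees tending to $\lambda$. A diagonal argument therefore shows that $\lambda\mapsto\mu_\lambda$ is weakly continuous.

**Theorem 4 (Partial Translation).** *Suppose $W/\log n\to\gamma>0$ and $\kappa\to\lambda<\infty$, and that $1/\gamma$ is not an atom of $\mu_\lambda$. Put*

$$\xi=\mu_\lambda\big((1/\gamma,\infty)\big),\qquad \mathrm{err}^*=1-\Big(1-\frac\lambda{2d}\Big)\xi^2-\frac1d\int_{(1/\gamma,\infty)}z\,\mu_\lambda(dz).$$

*Whp, some learner translates $(\xi-o(1))r$ concepts correctly and has error at most $\mathrm{err}^*+o(1)$. Every learner, whp, translates at most $(\xi+o(1))r$ concepts correctly and has error at least $\mathrm{err}^*-o(1)$.*

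*Proof.* In the intersection graph, forget directions and delete loops and repeated edges. This removes $O(1)$ edges in expectation and leaves an Erdős–Rényi graph with mean degree tending to $\lambda$. Let $e(U)$ count its edges inside $U$.

By (3) and a union bound, whp the sum of $w'$ over $U^2$ is $O(r)$ for every $U$. Hence, uniformly in $U$,

$$F_*(U)=\big(\gamma e(U)-|U|+o(r)\big)\log n.$$

Let $H_z=\{v:\partial(v)>z\}$. Always $e(U)\le\sum_{v\in U}\partial(v)$, and balance gives equality for $U=H_z$. Therefore

$$\frac{F_*(H_{1/\gamma})-F_*(U)}{\log n}\ge\sum_{v\in U\triangle H_{1/\gamma}}|\gamma\partial(v)-1|-o(r).$$

By Theorem 1, for every fixed $\zeta>0$, whp

$$|H_{1/\gamma+\zeta}\setminus U'|=o(r)\qquad\text{and}\qquad|U'\setminus H_{1/\gamma-\zeta}|=o(r).$$

By Lemma 2, the second relation also holds for $\hat U$, for every learner. By (5), the exceptional concepts change the error by $o(1)$.

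Given the directed intersection graph, each other pair lies in $T$ independently with probability $(p-\pi)/(1-\pi)$. Since $\pi/p=\kappa/(2d)$, whp

$$\frac{|T\cap H_z^2|}{|T|}=\Big(1-\frac\kappa{2d}\Big)\frac{|H_z|^2}{r^2}+\frac1{rd}\sum_{v\in H_z}\partial(v)+o(1).$$

Loads are bounded by degrees, so they are uniformly integrable, and Theorem 3 applies to both terms.

So far we have not used the assumption on atoms, so these bounds also hold at the rates $s_\pm$. Apply Lemma 1 and let $\delta,\zeta\to0$. The upper and lower bounds meet because $\mu_\lambda$ is continuous in $\lambda$ and has no atom at $1/\gamma$. ∎

## 7. Dictionary Recovery

We now count the mistranslated concepts above the threshold. Throughout this section we assume

$$W=o(\Lambda),\qquad rI\ge(1+\varepsilon)\log n,\qquad \alpha\le1-c,\qquad r\le(1-c)n.\tag{8}$$

Along a subsequence, one of two cases holds.

**Case A: $\alpha=O(p)$.** For $t\in[0,1]$ let $\beta=1/(1+t)$, and define

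$$g_t(a)=\sum_bP_B(b)\ell(a,b)^\beta,\qquad E_0(t)=-\log\sum_aP_A(a)g_t(a)^{1+t},$$

$$E=\max_{0\le t\le1}\{2rE_0(t)-t\log n\}.$$

Here $\ell$ stays in a compact subset of $(0,\infty)$, so $I\asymp\mathbb E_{P_0}(\ell-1)^2$. We have

$$1-g_t(a)=\sum_bP_B(b)\,\psi_t(\ell(a,b)-1),\qquad\psi_t(x)=1+\beta x-(1+x)^\beta.$$

Comparing second derivatives gives $\psi_t(x)\asymp tx^2$, $x\psi_t'(x)=O(tx^2)$ and $\psi_t=t\varphi\,(1+O(t))$. Hence $E_0(t)=tI+O(t^2I)$, which implies $E\asymp\Lambda$. The same estimates show that replacing $s$ with $s_\pm$ multiplies $E_0$, and hence $E$, by $1+O(\delta)$.

**Case B: $\alpha/p\to\infty$.** Define

$$\rho=\frac{\log n}{\kappa W},\qquad h(\rho)=1-\rho+\rho\log\rho,\qquad E=\kappa h(\rho).$$

Here $W\to\infty$ and $\pi\to0$. By (4) and (8), $\kappa\to\infty$, $\kappa=o(\Lambda)$, and eventually $\rho\le1/2$. Thus $E\asymp\kappa$, and $E$ is again stable under the change to $s_\pm$.

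### 7.1 Converse

A *move* either sends one concept to an unused target or exchanges the images of two concepts. It is *free* if it does not decrease $L$. The next lemma uses a double counting argument of the kind in [16, Lemma 1].

**Lemma 6.** *Suppose that whp $\theta_*$ has $N$ free moves on disjoint sets of concepts. Then for every learner and $K<N$,*

$$\mathbb P[\mathrm{dist}(\hat\theta,\theta_*)\le K]\le\frac{2(K+2)}{N-K}+o(1).$$

*Proof.* Fix the data and $\hat\theta$. Let $\mathcal G$ consist of the translators within distance $K$ of $\hat\theta$ that have $N$ such moves. Each $\theta\in\mathcal G$ has at least $N-K$ free moves touching only concepts where $\theta=\hat\theta$.

The result of such a move differs from $\hat\theta$ on at most $K+2$ concepts, including the moved ones. From the result, the type of the move, and one moved concept, we can recover $\theta$. So each result arises at most $2(K+2)$ times, and $\mathcal G$ has posterior mass at most $2(K+2)/(N-K)$. ∎

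**Lemma 7.** *Let $Q$ be a positive law on $\{0,1\}^2$. Suppose that $2r-1$ independent samples from $Q$ satisfy, whp,*

$$\sum_i\log\frac{Q(a_i,b_i)}{P(a_i,b_i)}\le K_1,\qquad\sum_i\log\frac{Q(b_i\mid a_i)}{P_B(b_i)}\le K_2.$$

*Let $r_0\le r$ be an integer with $\log r_0-K_1-(K_2-\log n)_+\to\infty$. Then whp at least $r/(4r_0)$ concepts have a free move to an unused target.*

*Proof.* Condition on $\theta_*$. Let $\theta$ move $u$ to an unused target $y$. The $2r-1$ pairs $e$ meeting $u$ carry independent triples $(a,b,b')=(A_e,B_{\theta_*e},B_{\theta e})$ with law $P\times P_B$. Taking products over these pairs, put

$$R_1=\prod\frac{Q(a,b)}{P(a,b)},\qquad R_2=\prod\frac{Q(b'\mid a)}{P_B(b')},\qquad R_3=\prod\frac{Q_B(b')}{P_B(b')}.$$

Let $K_3=(K_1+\log r_0)/2$. Let $f_{uy}$ be $R_1R_2$ times the indicator that the move is free and that $R_i\le e^{K_i}$ for $i=1,2,3$.

The weight $R_1R_2$ changes the law of each triple to $Q(a,b)Q(b'\mid a)$. Under this law $b$ and $b'$ are exchangeable, so the move is free with probability at least $1/2$. The bounds on $R_1$ and $R_2$ hold whp by assumption.

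For $R_3$, exchangeability lets us evaluate it at $b$ instead of $b'$. A change of measure and Markov's inequality then give

$$Q[R_3>e^{K_3},\,R_1\le e^{K_1}]\le e^{K_1-K_3}=o(1).$$

Hence $\mathbb Ef_{uy}\ge1/2-o(1)$.

Average $f_{uy}$ over a block of $r_0$ concepts and all unused $y$. There are two kinds of independent variables: the pairs $(A_e,B_{\theta_*e})$, and for each unused $y$ the vector of its relevant entries in $B$. The conditional mean of $f_{uy}$ given the first kind is at most $R_1\mathbf 1\{R_1\le e^{K_1}\}$. Given the second kind, it is at most $R_3\mathbf 1\{R_3\le e^{K_3}\}$. Also $\mathbb Ef_{uy}^2\le e^{K_1+K_2}$.

Group the terms of the Hoeffding decomposition by whether they involve the first kind, the second kind, or both. Each pair $e$ meets at most two concepts. By Cauchy–Schwarz, the variance of the average is therefore at most

$$\frac{2e^{K_1}}{r_0}+\frac{e^{K_3}}{n-r}+\frac{2e^{K_1+K_2}}{r_0(n-r)}=o(1).$$

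So whp the block contains a concept with a free move. By Markov's inequality, whp this holds for at least half of $\lfloor r/r_0\rfloor$ disjoint blocks. ∎

**Theorem 5 (Dictionary Converse).** *Assume (8), fix $\zeta>0$, and suppose $(1+\zeta)E\le\log r$. Then every learner has $\mathrm{dist}(\hat\theta,\theta_*)\ge re^{-(1+\zeta)E}$ whp.*

*Proof.* Let $r_0=\lceil e^{(1+\zeta/2)E}\rceil$. Since $E\to\infty$, Lemma 6 shows that it suffices to find $r/(4r_0)$ disjoint free moves whp.

*Case A.* Let $t>0$ attain the maximum defining $E$, and take

$$Q(a,b)=P_0(a,b)\,g_t(a)^t\,\ell(a,b)^\beta\,e^{E_0(t)}.$$

Put $j(a,b)=\log(Q(b\mid a)/P_B(b))=\beta w(a,b)-\log g_t(a)$. Direct calculation gives

$$\log(Q/P)=E_0(t)-tj,\qquad\mathbb E_Qj=E_0'(t).$$

Since $Q\le CP_0$, we also have $\mathbb E_Qj^2=O(I)$. By Chebyshev's inequality we may take

$$K_1=2r\big(E_0(t)-tE_0'(t)\big)+o(\Lambda),\qquad K_2=2rE_0'(t)+o(\Lambda).$$

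At the maximizer, either $2rE_0'(t)=\log n$, or $t=1$ and $2rE_0'(1)\ge\log n$. Either way $K_1+(K_2-\log n)_+=E+o(E)$, so Lemma 7 applies.

*Case B with $\rho\to\rho_0>0$.* Fix $\nu\in(0,\rho_0)$. Obtain $Q$ from $P$ by multiplying the mass of $(1,1)$ by $\nu$ and normalizing. Under $Q$, whp $(\nu+o(1))\kappa$ samples equal $(1,1)$. So we may take $K_1=\kappa h(\nu)+o(\kappa)$. Moreover,

$$\log\frac{Q(b\mid a)}{P_B(b)}\le W\mathbf 1\{a=b=1\}+w'(a,b)+\frac{p_1}{\nu}\mathbf 1\{a=1\}.$$

By (3) and Markov's inequality, the last two terms sum to at most $o(\kappa W)$ whp. So we may take $K_2=(\nu+o(1))\kappa W\le\log n$. Lemma 7 applies once $\nu$ is close to $\rho_0$.

*Case B with $\rho\to0$.* Now $E\sim\kappa$, and we use the argument of [3, 5]. The number of isolated vertices of the intersection graph has mean $r(1-\pi)^{2r-1}=re^{-(1+o(1))\kappa}\to\infty$. Each pair meets at most two vertices, so the variance is at most twice the mean.

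Exchanging the images of two isolated vertices destroys no edge of the intersection graph. It also preserves $|A|$ and $|B\cap\theta(X)^2|$. With these two numbers fixed, $L$ increases with the size of the intersection graph, because $\ell(1,1)\ell(0,0)\ge\ell(1,0)\ell(0,1)$. So the exchange is free. Pairing up the isolated vertices gives enough disjoint moves. ∎

### 7.2 Achievability

**Theorem 6.** *Assume (8) and fix $\zeta\in(0,1)$. Some learner has $\mathrm{dist}(\hat\theta,\theta_*)\le re^{-(1-\zeta)E}$ whp.*

*Proof in Case A.* By Theorem 2, whp $\mathrm{dist}(\theta',\theta_*)\le\delta_rr$ for some $\delta_r\to0$. Let $\hat\theta$ maximize $L$ within that distance of $\theta'$. Whp $L(\hat\theta)\ge L(\theta_*)$, and the set $D$ of errors has size $k\le2\delta_rr$.

For the analysis, define

$$S_u(y)=\sum_{v\ne u}\big[w(A_{uv},B_{y,\theta_*v})+w(A_{vu},B_{\theta_*v,y})\big],\qquad\Delta_u=\max_{y\ne\theta_*u}S_u(y)-S_u(\theta_*u).$$

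For $y\ne\theta_*u$, the entries of $B$ in $S_u(y)$ are independent of the pairs meeting $u$. They are distinct except for at most one repetition, which changes the score by $O(1)$. Following Gallager [9], bound the indicator of $\Delta_u>z$ by

$$\Big(\sum_{y\ne\theta_*u}e^{\beta(S_u(y)-S_u(\theta_*u)-z)}\Big)^t.$$

Apply Jensen's inequality conditionally on the pairs meeting $u$, and use $\mathbb E_P[\ell^{-\beta t}g_t^t]=e^{-E_0(t)}$. This yields

$$\mathbb P[\Delta_u>z]\le C\exp\big(-\beta tz+t\log n-(2r-2)E_0(t)\big).\tag{9}$$

With $t=1$, (9) shows that whp $\Delta_u\le6\Lambda$ for all $u$. Fix a small $\eta>0$ and call $u$ *bad* if $\Delta_u>-\eta\Lambda$. With the optimal $t$, (9) bounds the expected number of bad concepts by $re^{\eta\Lambda-(1-o(1))E}$.

The difference $\log L(\hat\theta)-\log L(\theta_*)$ equals $\sum_{u\in D}[S_u(\hat\theta u)-S_u(\theta_*u)]$, up to $O(k)$ from loops and four signed sums of the form

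$$\sum_{u\ne v\in D}w(A_{uv},B_{\phi u,\chi v}),\qquad\phi,\chi\in\{\theta_*,\hat\theta\}.$$

We claim that whp these sums are $o(k\Lambda)$, uniformly over all choices of $D$ and $\hat\theta|_D$. For a fixed choice, each term shares variables with at most two others. So each sum splits into three sums of independent terms, each term having law $P$ or $P_0$. Under either law, $\mathbb Ee^{\pm\sigma w}\le1+C_\sigma I$ for fixed $\sigma$.

One such sum therefore exceeds $4k\Lambda/\sigma$ in absolute value with probability at most $2\exp(-4k\Lambda+C_\sigma k^2I)$. Here $k^2I=o(k\Lambda)$, and there are at most $n^{2k}\le e^{2k\Lambda}$ choices. Summing over $k$ and letting $\sigma\to\infty$ proves the claim.

If $D$ contains $k'$ bad concepts, it follows that

$$0\le\sum_{u\in D}\Delta_u+o(k\Lambda)\le6\Lambda k'-\eta\Lambda(k-k')+o(k\Lambda).$$

Hence $k=O(k'/\eta)$. Choose $\eta$ with $\eta\Lambda\le\zeta E/2$ and apply Markov's inequality.

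*Proof in Case B.* Let $\tau=\log n+\kappa$. Call an injection $\theta:H\to Y$ *stable* if $H$ maximizes $w_\theta(U)-\tau|U|$ over $U\subseteq H$. The learner takes a stable injection with the largest domain and extends it arbitrarily. Put $k_0=re^{-(1-\zeta/2)E}$.

First we show that the domain is large. Let $H_*$ maximize $w_*(U)-\tau|U|$, so that $\theta_*|_{H_*}$ is stable. Put $D=X\setminus H_*$. Since $\kappa=o(\Lambda)$, (7) gives $|D|=o(r)$ whp. Maximality also gives

$$w_*(X)-w_*(X\setminus D)\le\tau|D|.\tag{10}$$

For $\eta\in[0,1]$, Hölder's inequality on the three cells other than $(1,1)$ gives

$$\mathbb E_P\ell^{-\eta}\le\pi e^{-\eta W}+(1-\pi)^{1-\eta}\le1-\pi(1-e^{-\eta W}-\eta).$$

A fixed set $D$ of size $k=o(r)$ meets $(2r-k)k$ pairs. With $\eta=z/W$ for fixed $z>0$, it satisfies (10) with probability at most

$$\exp\big(-k\kappa(1-e^{-z}-z\rho-o(1))\big).$$

Optimizing over $z$ gives $e^{-(1-o(1))kE}$. Sum over the $\binom rk\le(er/k)^k$ sets of each integer size $k\ge k_0$. We conclude that whp $|D|<k_0$, so the learner's domain also omits fewer than $k_0$ concepts.

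Next we show that stable injections on such domains make few errors. For a stable $\theta$ on $H$, with the weights $x$ of Lemma 4,

$$\sum_{e\in H^2}(1-x_e)w(A_e,B_{\theta e})=\int_0^1\big[w_\theta(H)-w_\theta(\{v:x_v>z\})\big]dz\ge\tau k(\theta).$$

By Lemma 4, a fixed $\theta$ is stable with probability at most $e^{-\tau k(\theta)}$. For fixed $H$ and $k\ge k_0$, the expected number of stable injections with $k(\theta)=k$ is thus at most

$$\binom rkn^ke^{-\tau k}=\binom rke^{-\kappa k}\le e^{-\zeta Ek/4},$$

where we used $E\le\kappa$. There are at most $e^{k_0E}$ domains omitting fewer than $k_0$ concepts. So whp none of them carries a stable injection with $k(\theta)\ge8k_0/\zeta$.

An injection errs on at most $2k(\theta)$ concepts of its domain. The total number of errors is therefore at most $(1+16/\zeta)k_0\le re^{-(1-\zeta)E}$. ∎

Under (8), the whole dictionary can thus be learned when $E\ge(1+\zeta)\log r$, and cannot be learned when $E\le(1-\zeta)\log r$. For fixed density and agreement, this gives explicit corpus sizes.

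**Corollary 1.** *Fix $p,\alpha\in(0,1)$ and let $\log n\ll r\le(1-c)n$. Put*

$$m_0=\frac{r\log n}{\mathrm{kl}(p_1,p)},\qquad m_1=\frac r2\min_{0<t\le1}\frac{\log r+t\log n}{1-g_t(1)^{1+t}}.$$

*Up to factors $1+o(1)$, the corpus size necessary and sufficient for vanishing error is $m_0$. For recovering $\theta_*$ exactly, it is $\max(m_0,m_1)$.*

*Proof.* Both quantities are $O(r\log n)=o(r^2)$. In this range $s\to0$, so $rI\sim(m/r)\,\mathrm{kl}(p_1,p)$ and, uniformly in $t$, $2rE_0(t)\sim(2m/r)(1-g_t(1)^{1+t})$. Apply Theorems 2, 5 and 6, noting that a learner may always discard sentences. ∎

## 8. Conclusion

We determined when unsupervised translation is statistically possible in the knowledge graph model. The concepts that can be translated are those that maximize the total evidence on their sentences minus $\log n$ per concept. This yields an all-or-nothing threshold when each sentence carries little evidence, and a load balancing formula otherwise.

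Several cases remain open. We do not treat the window $rI\sim\log n$, or the limit in Theorem 4 when $1/\gamma$ is an atom. The exponents of Section 7 assume that $\alpha$ and $r/n$ are bounded away from one. Finally, our learners know $p$ and $\alpha$ and search over all translators, and we make no claim about efficient algorithms.
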